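# Local Differential Privacy for Evolving Data: The Minimax Error of Tracking a Changing Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to follow the mean of a changing population, while each user has a single local privacy budget for their entire data stream. Joseph, Roth, Ullman and Waggoner (2018) introduced this problem and gave a protocol, but no lower bound. For long horizons, we determine the minimax error up to logarithmic factors, against fully interactive protocols. The error has two regimes, separated by a threshold that depends on the size of the smallest subgroup. For $n$ identically distributed users with budget $\epsilon$ and $\ell$ samples per epoch, the number of changes that can be followed rises from about $\epsilon\sqrt{n/\ell}$ to the optimal $n\epsilon^2$. We also obtain the minimax time-averaged error, and the minimax regret of piecewise-stationary bandits with returning users, which is linear in the number of changes.

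## 1 Introduction

Browsers, keyboards and operating systems collect statistics from the same people again and again. Local differential privacy lets each person randomize their reports so that the collector need not be trusted. When a fresh budget is spent on every report, however, the guarantee soon becomes empty.

Consider a company that monitors how often a feature is used. Its users fall into unknown groups with different habits, and each group changes its habits occasionally. The recorded bits are random, so they fluctuate every day even when nothing has changed. One would like users to pay in privacy for the changes only.

Joseph et al. (2018) formalized this problem. Write $N=n\epsilon^2$. Let $\sigma=1/\sqrt{\ell}$ be the sampling error of one user in one epoch, and let $\rho$ be the fraction of users in the smallest group. Their protocol, Thresh, has error $\tilde O(\sigma)$ for up to about $\sqrt N\min\{\rho,\sigma\}$ changes. To our knowledge, it has remained open how many changes can be followed, whether large groups are necessary, and whether a population can be tracked more accurately than one user can track themselves.

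We answer these questions with a protocol described in the terms that Gajane (2023) uses for private non-stationary bandits. There, randomized response is viewed as a corruption whose effect on the mean is a known function. A confidence interval is built from a recent window of feedback and passed through the inverse function, so the slope of that function determines the accuracy. Here, each epoch acts as a window on the user's side of the channel. A user can then separate their window average into a part that rarely moves and a part that is always small. Both parts can be sent through steep corruption functions within one budget.

**Main Contributions**

1. We construct a protocol called Split-Track and prove lower bounds for all fully interactive protocols. Consider $m$ groups, $k$ stationary periods and at least $N$ epochs. Up to logarithmic factors, the minimax error is
$$\sigma+\sqrt{\min\{k,m-1\}/N}\ \text{ if } k\ll N\rho^2,\qquad \sigma+\min\{1,\sqrt{k/N}\}\ \text{ if } k\gg N\rho^2 .$$
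2. This gives the optimal number of changes that can be followed with error $\tilde O(\sigma)$, shown in the table below.
3. For one group, the worst-epoch error cannot beat a single user's error over a long horizon $T$. The time-averaged error can, and its minimax rate is $k/\sqrt{NT\ell}$.
4. For $K$-armed bandits with $L$ stationary periods and sufficiently many returning users, the minimax regret is $\tilde\Theta(nL+L\sqrt{KnT}/\epsilon)$.

| Population | Thresh | This article |
|---|---|---|
| One group | $\sqrt N\,\sigma$ | $N$ |
| $m\lesssim N\sigma^2$ groups | $\sqrt N\min\{\rho,\sigma\}$ | $N\max\{\rho,\sigma\}^2$ |
| No assumption on groups | no guarantee | $N\sigma^2$ |

Gajane (2023), building on Gajane et al. (2018), randomizes each reward with its own budget and does not study population tracking. We borrow the corruption-function view of that work and use none of its theorems.

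**Related Work**

Erlingsson et al. (2019) and Ohrimenko et al. (2022) study users whose *realized* bit changes at most $k$ times. Ohrimenko et al. obtain error $\tilde O(\sqrt{k/N})$, and Zhou et al. (2022) give a matching lower bound. The $\sqrt{k/N}$ term of our basic mode is the analogue of this result. We show that two groups already force this term when one of them is small, and that large groups make it avoidable.

Estimating a small residual around a coarse value is standard in stationary user-level privacy (Acharya, Liu and Sun 2023; Kent et al. 2024). George et al. (2022) study continual user-level estimation in the central model. Huang et al. (2023) prove user-level lower bounds for stationary contextual bandits.

Several of our tools have known ancestors. Dyadic counting comes from Dwork et al. (2010). Our randomizer combines the truncation idea of Bun et al. (2018) with a filter in the spirit of Rogers et al. (2016). Fully interactive lower bounds were developed by Duchi and Rogers (2019) and Joseph et al. (2019). Our use of orthogonal perturbations follows Ullman (2018) and Acharya, Canonne, Sun and Tyagi (2023).

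## 2 Evolving Data with Returning Users

There are $n$ users and $T$ epochs. In each epoch, every user receives $\ell$ bits, and all bits are independent. Let $X_{i,t}$ be the average of user $i$'s bits in epoch $t$, and let $\mu_{i,t}=\mathbb E X_{i,t}$. At the end of epoch $t$, the server outputs an estimate $\hat p_t$ of
$$p_t=\frac1n\sum_i\mu_{i,t}.$$

The class $\mathcal E(k,m,\rho)$ contains the environments with the following properties.

- The users form at most $m$ groups, each of size at least $\rho n$. Nobody knows the groups or their sizes.
- Members of a group share the sequence $(\mu_{i,t})_t$, which has at most $k$ constant pieces.

Different groups may change at different times. We take $k\le T$ and $m\le1/\rho\le n$, with $\rho=1$ when $m=1$. The choice $m=n$, $\rho=1/n$ places no restriction on the groups.

The parties exchange finitely many discrete messages, with arbitrary interaction, using the data seen so far. Let $x_i$ be user $i$'s entire record. The probability of a transcript $z$ factors as $q_0(z)\prod_iq_i(z,x_i)$. Here $q_i(z,x_i)$ is the probability that user $i$ sends their messages in $z$ when the other parties send theirs.

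**Definition 1.** A protocol is *$\epsilon$-locally private* if $q_i(z,x)\le e^\epsilon q_i(z,x')$ for all users $i$, transcripts $z$ and records $x,x'$.

The minimax error $\alpha^*$ is the infimum of those $\alpha$ for which some $\epsilon$-locally private protocol satisfies
$$\mathbb P\Big(\max_t|\hat p_t-p_t|\le\alpha\Big)\ge0.9$$
throughout $\mathcal E(k,m,\rho)$. We assume $0<\epsilon\le1$, write $x\wedge y=\min\{x,y\}$, and set
$$N=n\epsilon^2,\qquad \sigma=\ell^{-1/2},\qquad \sigma_T=\sigma\big(1\wedge\sqrt{T/N}\big),\qquad \eta=\sqrt{k/N}.$$
For a failure probability $\delta\le1/2$, put $\lambda=5\ln(2nT\ell/\delta)$ and $\kappa=100\lambda^5\eta$. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. The symbols $C,c_0,n_0$ denote positive absolute constants.

**Randomized Response**

A *query with budget $B\ge1$* specifies a number $y_i\in[-1,1]$ that user $i$ can compute. The user answers by randomized response (Warner 1965), sending a sign whose mean is given by the corruption function
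$$g_B(y)=\frac{\epsilon\,y}{\sqrt{300\lambda B}}.$$
The server estimates $\frac1n\sum_i y_i$ by applying $g_B^{-1}$ to the average sign. Section 4 adds a safeguard that makes any sequence of answers private.

## 3 The Proposed Algorithm

Let $1/r$ be the largest power of two not exceeding $\max\{1,\sqrt{2\ell/\lambda}\}$, and let $G=\{0,r,\dots,1-r\}$. Then
$$1\wedge\sqrt{\lambda/(2\ell)}\le r\le\sqrt{2\lambda}\,\sigma .$$
Each user has a private state consisting of a *label* in $\{1,\dots,m\}$ and a *held value* $H_i\in G$. The users with label $c$ form *cell* $c$.

States change in numbered *steps*, and are empty before the first step. A *census* follows every step. It asks one query with budget $4k\lambda^3$ for each dyadic interval $I$ of steps that has just ended, each label $c$, and each dyadic block $V$ of $G$:
$$y_i=\mathbf 1\{\text{state after }I\text{ is in }\{c\}\times V\}-\mathbf 1\{\text{state before }I\text{ is in }\{c\}\times V\}.$$
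For an interval $U$, let $M(c,U)$ be the current fraction of users with label $c$ and held value in $U$. The server obtains an estimate $\hat M(c,U)$ by summing query estimates over the dyadic decompositions of the elapsed steps and of $U\cap G$.

> **Algorithm 1: Split-Track.** In each epoch $t$:
>
> 1. **Hold.** If $t=1$ or $|X_{i,t}-H_i|>3r$, user $i$ resets $H_i$ to the largest grid point not exceeding $X_{i,t}$. At $t=1$ all labels are set to 1. These updates together form one step.
>
> 2. **Split** (in *split mode* only). Repeat the following while fewer than $m$ labels are in use and some label $c$ in use and some $x\in G$ satisfy
> $$\hat M(c,[x-8r,x+8r])<\tfrac\rho2,\qquad \hat M(c,[0,x))>\tfrac\rho2,\qquad \hat M(c,[x,1])>\tfrac\rho2 .$$
> Among the sides $[0,x)$ and $[x,1]$, choose the one with the smaller estimate. Members of cell $c$ on that side take a new label $c'$, with parent $\pi(c')=c$. This is one step. A separate *birth query*, with budget $\lambda$, asks each user for the indicator of having moved. It gives an estimate $\hat\beta_{c'}$ of the fraction $\beta_{c'}$ that moved.
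>
> 3. **Estimate the mean held value.** In *basic mode*, set $\hat H=r\sum_{x\in G,\,x>0}\hat M(1,[x,1])$.
>
>    In split mode, for each label $c$ in use, let $x_c^-$ be the smallest $x\in G$ with $\hat M(c,[0,x])>\rho/2$. Let $x_c^+$ be the largest with $\hat M(c,[x,1])>\rho/2$. Use 0 if no such point exists. Put $a_c=\max\{0,x_c^--8r\}$ and $b_c=(1-r)\wedge(x_c^++8r)$, and set
> $$\hat H=a_1+\sum_{c>1}\hat\beta_c\,(a_c-a_{\pi(c)})+r\sum_c\ \sum_{x\in G\cap(a_c,b_c]}\hat M(c,[x,1]).$$
>
> 4. **Add the residual.** Query $(X_{i,t}-H_i)/(3r)$ with budget $T$. Clip its estimate to $[-1,1]$, multiply by $3r$, and add $\hat H$ to obtain $\hat p_t$.

**Theorem 1.** *With the mechanism of Section 4, Split-Track is $\epsilon$-locally private on all inputs. In every environment of $\mathcal E(k,m,\rho)$, with probability at least $1-\delta$, basic mode satisfies*
$$\max_t|\hat p_t-p_t|\le C\lambda^6(\sigma_T+\eta).$$
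*If $\kappa\le\rho/5$, then with the same probability split mode satisfies*
$$\max_t|\hat p_t-p_t|\le C\lambda^6\Big(\sigma_T+m\sigma\eta+\sqrt{(m-1)/N}\Big).$$

**Theorem 2.** *Let $k\ge3$ and $n\ge n_0$.*

- *(a) In all cases, $\alpha^*\ge c_0\sigma_T$.*
- *(b) If $k\ge6400N\rho^2$, then $\alpha^*\ge c_0(1\wedge\eta)$.*
- *(c) If $\rho\le1/4$, then $\alpha^*\ge c_0\big(1\wedge\sqrt{(k\wedge(m-1))/N}\big)$.*

The environments used in Theorem 2 have at most $k-1$ change times in total. The bounds therefore also hold when changes are counted across all groups, as in Joseph et al. (2018).

**Theorem 3 (minimax error).** *Let $k\ge3$, $n\ge n_0$ and $\delta=0.1$, and suppose that $m=1$ or $\rho\le1/4$. Then*
$$\alpha^*=\begin{cases}\tilde\Theta\Big(\sigma_T+\sqrt{(k\wedge(m-1))/N}\Big)&\text{if }k\le N\rho^2/(500\lambda^5)^2\text{ and }T\ge N\wedge km^2,\\[4pt] \tilde\Theta\big(\sigma_T+(1\wedge\eta)\big)&\text{if }k\ge6400N\rho^2.\end{cases}$$

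*Proof.* Theorem 2 gives the lower bounds. In the first case $\kappa\le\rho/5$, so $m\eta\le1$. The condition on $T$ then gives $m\sigma\eta\le\sigma_T$. Use basic mode if $k\le m-1$ and split mode otherwise. In the second case, use basic mode or a constant output. ∎

With a single group, the number of changes disappears from the error.

**Corollary 1.** *Let $m=1$ and $\Gamma=C\lambda^{10}$. If $N\ge\Gamma k$, split mode has error at most $\Gamma\sigma_T$ in all epochs, with probability at least $1-\delta$. This remains true if the server adaptively skips some of the $T$ epochs.*

## 4 Corruption Mechanism to Preserve Local Privacy over a Lifetime

Each user stores a number $\Lambda$, initially 1. It is the likelihood ratio of their past answers against fair coins. To answer a query with value $y$ and budget $B$, the user proceeds as follows.

1. Set $u=g_B(y)$.
2. If $\Lambda(1+u)$ or $\Lambda(1-u)$ lies outside $[e^{-\epsilon/2},e^{\epsilon/2}]$, *override* $u$ by 0.
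3. Send $Z\in\{-1,1\}$ with mean $u$, and replace $\Lambda$ by $\Lambda(1+uZ)$.

The *ideal run* of a protocol is the run in which overrides are disabled. The real and ideal runs can be coupled to agree until an override is first called for.

**Lemma 1.** *This mechanism is $\epsilon$-locally private for every adaptive sequence of queries. Let $v=\epsilon^2/(100\lambda)$. For each user in the ideal run, the probability that $\sum u^2\le v$ and yet an override is called for is at most $2e^{-\lambda}$.*

Split-Track has three kinds of query: census, birth and residual. The condition $\sum u^2\le v$ holds whenever, for each kind, $\sum y^2$ is at most its budget.

## 5 Several Window Lengths

By Theorem 2(a), a single bad epoch can hold the error at $\sigma$. Running Split-Track with several window lengths shows that such epochs are rare. Let $\tau_t\ge1$ be the number of epochs since the current constant piece began, including $t$.

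**Theorem 4.** *Let $m=1$, and let $N/k$ exceed a sufficiently large polylogarithmic factor. An $\epsilon$-locally private protocol satisfies, with probability at least $1-\delta$ and for all $t$,*
$$|\hat p_t-p_t|=\tilde O\left(\frac1{\sqrt{\tau_t\ell}}\Big(1\wedge\sqrt{\frac{T}{\tau_tN}}\Big)\right).$$
*The minimax value of $\mathbb E\,\frac1T\sum_t|\hat p_t-p_t|$ is $\tilde\Theta\big(k/\sqrt{NT\ell}\big)$.*

The same tool applies to decision making. In each of $T$ rounds, the server assigns one of $K\ge2$ arms to each of the $n$ users. A user assigned arm $a$ privately receives an independent Bernoulli reward with mean $\mu_t(a)$. The sequence of mean vectors is fixed in advance and has at most $L\le T$ constant pieces, where $L$ is known. Privacy is as in Definition 1, with a user's table of potential rewards as their record. Regret is the expected sum, over users and rounds, of the gap between the best current mean and that of the assigned arm.

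**Theorem 5.** *If $N/(KL)$ exceeds a sufficiently large polylogarithmic factor, the minimax regret is*
$$\tilde\Theta\left(nL+\frac{L\sqrt{KnT}}{\epsilon}\right).$$

The dependence on $L$ is linear, whereas it is $\sqrt L$ in classical non-stationary bandits (Auer et al. 2019).

## 6 Elements of Mathematical Analysis

We describe the main steps here. The Appendix contains the full proofs.

A held value is reset at most once per constant piece. The census therefore knows the distribution of held values to within $\kappa=\tilde O(\eta)$ at all times, which is enough for basic mode.

When every group has mass well above $\kappa$, the census can certify that a cut does not pass through a group. Splitting only at such cuts produces at most $m$ cells over the whole horizon, and their total width is $O(mr)$ in every epoch. The census error is then multiplied by this small width. The masses of the cells are needed more accurately, but they change only at the $m-1$ splits. Since the lighter side is the one that moves, each user contributes to only logarithmically many birth queries.

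The lower bounds rest on an additivity property. Under any amount of interaction, the divergence between two transcript laws is the sum of the divergences obtained by changing one user's distribution at a time. The three parts of Theorem 2 hide, respectively, the time of a short change, the behaviour of a small group, and the sizes of the groups.

## 7 Concluding Remarks

For long horizons, we have determined the error of locally private tracking on both sides of the threshold $k\approx n\epsilon^2\rho^2$. Below it, the cost of changes is capped by the number of groups. Above it, two groups are as hard as an arbitrary population.

The following questions are not resolved here.

1. We have not optimized the logarithmic factors, and the threshold is located only up to such a factor.
2. In the large-group regime with $T<N\wedge km^2$, we do not know whether the term $m\sigma\eta$ is necessary.
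3. Theorem 2(c) omits $1/4<\rho\le1/2$, where the term in question is $O(1/\sqrt N)$.
4. Theorem 5 assumes a known $L$ and a large population.

## Appendix A: Proof of Lemma 1

Fix a transcript in which user $i$ sends $z_1,\dots,z_J$, and fix a record $x$. Together these determine the values $u_j$ after overrides. Hence
$$q_i(z,x)=2^{-J}\prod_j(1+u_jz_j)\in2^{-J}[e^{-\epsilon/2},e^{\epsilon/2}],$$
which proves privacy.

In the ideal run, $\ln\Lambda$ is the sum of the terms $\ln(1+u_jZ_j)$, and $|u_j|\le1/2$. Given the past, each term has mean in $[0,u_j^2]$ and range at most $3|u_j|$. Let $S_j$ be the sum of the first $j$ centred terms. By Hoeffding's lemma, both processes
$$\exp\Big(\pm\theta S_j-\tfrac98\theta^2\sum_{s\le j}u_s^2\Big)$$
are supermartingales. Ville's inequality with $\theta=\epsilon/(9v)$ gives
$$\mathbb P\Big(\sum u^2\le v,\ \max_j|S_j|\ge\epsilon/4\Big)\le2e^{-\epsilon^2/(72v)}\le2e^{-\lambda}.$$
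If $\sum u^2\le v$ and $\max_j|S_j|<\epsilon/4$, then at every query
$$|\ln(\Lambda(1\pm u))|\le\epsilon/4+v+2\sqrt v<\epsilon/2 .$$
So no override is called for. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Privacy follows from Lemma 1. We analyse the ideal run, and show at the end that the real run agrees with it.

**Concentration.** By Hoeffding's inequality, each of the following statements fails with probability at most $2e^{-\lambda}$.

- For a given $i$ and $t$, $|X_{i,t}-\mu_{i,t}|\le r$.
- For a given $t$, $|\frac1n\sum_iX_{i,t}-p_t|\le\sqrt{\lambda/(2n\ell)}$.
- For a given census or residual query with budget $B$, the estimation error is at most
$$\sqrt{2\lambda/n}\cdot\sqrt{300\lambda B}/\epsilon\le25\lambda\sqrt{B/N}.\tag{1}$$

For (1), we condition on the data and all earlier answers. Assume from now on that all these statements hold.

There are at most $T+m-1\le nT$ steps, and $|G|\le\ell$. Both dyadic systems therefore have at most $\lambda$ levels. Each $M(c,U)$ is a sum of at most $2\lambda^2$ query means, so (1) gives
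$$|\hat M(c,U)-M(c,U)|\le2\lambda^2\cdot50\lambda^{5/2}\eta\le\kappa.\tag{2}$$

**Held values.** After a reset, $|H_i-\mu_{i,t}|\le2r$. It follows that $|X_{i,s}-H_i|\le3r$ for the rest of that constant piece, so each user resets at most $k$ times. After each Hold step, $|H_i-\mu_{i,t}|\le4r$. Held values within a group thus differ by at most $8r$.

Let $\bar H=\frac1n\sum_iH_i$. By (1) and clipping, the estimate of the mean residual has error at most $3r(2\wedge25\lambda\sqrt{T/N})$. Since $1/\sqrt{n\ell}\le\sigma_T$, we obtain
$$|\hat p_t-p_t|\le|\hat H-\bar H|+C\lambda^{3/2}\sigma_T.\tag{3}$$
In basic mode, $\bar H=r\sum_{x\in G,\,x>0}M(1,[x,1])$. Hence $|\hat H-\bar H|\le\kappa$, which gives the first bound. The next four paragraphs concern split mode, where $\kappa\le\rho/5$.

**Cells are nonempty unions of groups.** This holds initially. Suppose that a split of cell $c$ at $x$ divided a group. That entire group would lie in $[x-8r,x+8r]$. By (2), the estimated mass of this interval would be at least $\rho-\kappa>\rho/2$, contrary to the split rule. Both sides are nonempty because their estimates exceed $\kappa$.

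In particular, once $m$ labels are in use, no pair $(c,x)$ satisfies the three inequalities. The Split loop therefore always ends with no such pair.

**Each user moves at most $\lambda$ times.** Let $w$ be the mass that moves in a split, and let $w'\ge\rho$ be the mass that stays. By (2), $w\le w'+2\kappa\le1.4w'$. The mass of a moving user's cell is thus multiplied by at most $7/12$. This can happen at most $\ln n/\ln(12/7)\le\lambda$ times.

**Cells are narrow.** Suppose that, after the Split loop, two consecutive held values $h<h'$ in a cell satisfy $h'-h\ge18r$. Take $x=h+9r$. The cell has no member in $[x-8r,x+8r]$, and it has a whole group on each side. By (2), all three split inequalities hold, which is a contradiction.

So all gaps are at most $17r$, and a cell with $m_c$ groups has diameter at most $25rm_c$. Let $h_{\min}$ be its smallest held value. The cell has no mass below $h_{\min}$ and has mass at least $\rho$ in $[0,h_{\min}+8r]$. Thus $x_c^-\in[h_{\min},h_{\min}+8r]$. The symmetric statement holds for $x_c^+$. Therefore $[a_c,b_c]$ contains every held value of the cell, and
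$$\sum_c(b_c-a_c)\le\sum_c(25rm_c+16r)\le41rm.\tag{4}$$

**The estimate in split mode.** Put $\beta_1=1$. The current mass of cell $c$ is $\beta_c-\sum_{c':\pi(c')=c}\beta_{c'}$. Each member of the cell satisfies
$$H_i=a_c+r\sum_{x\in G\cap(a_c,b_c]}\mathbf 1\{H_i\ge x\}.$$
Averaging over users gives the exact identity
$$\bar H=a_1+\sum_{c>1}\beta_c(a_c-a_{\pi(c)})+r\sum_c\ \sum_{x\in G\cap(a_c,b_c]}M(c,[x,1]).$$
By (2) and (4), replacing $M$ by $\hat M$ costs at most $41rm\kappa\le C\lambda^6m\sigma\eta$.

In the ideal run, no query, split or endpoint depends on the answers to birth queries. Conditionally on the data and all other answers, the birth answers are therefore independent with their prescribed means. The coefficients $a_c-a_{\pi(c)}\in[-1,1]$ are fixed under this conditioning. There are at most $n(m-1)$ birth answers, so Hoeffding's inequality gives
$$\Big|\sum_{c>1}(\hat\beta_c-\beta_c)(a_c-a_{\pi(c)})\Big|\le25\lambda^{3/2}\sqrt{(m-1)/N},$$
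except with probability $2e^{-\lambda}$ in each epoch. Together with (3), this gives the second bound.

**The real run.** In either mode, a user's state changes at most $k+\lambda\le2k\lambda$ times. For each pair of dyadic levels, a change accounts for at most two nonzero census values. Hence $\sum y^2\le4k\lambda^3$ over census queries. The corresponding sums are at most $\lambda$ for birth queries and $T$ for residual queries. So $\sum u^2\le v$, and Lemma 1 excludes overrides except with probability $2e^{-\lambda}$ per user.

There are at most $4n^2T\ell$ census queries, so we have used at most $9n^2T\ell$ bad events in total. Their combined probability is at most $18n^2T\ell e^{-\lambda}\le\delta$. This proves Theorem 1.

**Corollary 1.** The assumption $N\ge\Gamma k$ gives $\kappa\le1/5$. Also $\eta\le1\wedge\sqrt{T/N}$, so the split-mode bound is at most $\Gamma\sigma_T$.

Now allow skipped epochs. The concentration statements for the data cover all $T$ epochs, whichever ones are used. Every subsequence has at most $k$ pieces, the bound (1) holds conditionally on the past, and there are no birth queries. The proof therefore applies unchanged. ∎

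## Appendix C: Proof of Theorem 2

Fix an $\epsilon$-locally private protocol. Let $P_\nu$ be the law of its transcript when the records are drawn independently from $\nu$.

**Lemma 2.**

- *(i) For all $\nu,\nu'$, we have $\mathrm{KL}(P_\nu\|P_{\nu'})\le4N\,\mathrm{TV}(\nu,\nu')^2$.*
- *(ii) Suppose that $d\nu_j/d\nu=1+\phi_j$, where the $\phi_j$ are orthogonal in $L^2(\nu)$ and $\mathbb E_\nu\phi_j^2\le\chi^2$. Then $\sum_j\mathrm{KL}(P_\nu\|P_{\nu_j})\le4N\chi^2$.*

*Proof.* By privacy, all transcript laws have the same support. For $z$ in this support, define
$$f_i(z,x)=\frac{q_i(z,x)}{\mathbb E_\nu q_i(z,\cdot)}-1,\qquad \xi_i(z)=\mathbb E_{\nu'}f_i(z,\cdot).$$
As a function of $x$, $f_i$ has $\nu$-mean zero and is at least $e^{-1}-1$. Its oscillation is at most $e^\epsilon-1\le2\epsilon$.

The factorization of the transcript law gives $P_{\nu'}/P_\nu=\prod_i(1+\xi_i)$. Moreover, $(1+\xi_i)P_\nu$ is the transcript law when only user $i$ draws from $\nu'$, so $\mathbb E_{P_\nu}\xi_i=0$. Since $\ln(1+x)\ge x-x^2$ for $x\ge e^{-1}-1$,
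$$\mathrm{KL}(P_\nu\|P_{\nu'})=-\sum_i\mathbb E_{P_\nu}\ln(1+\xi_i)\le\sum_i\mathbb E_{P_\nu}\xi_i^2.$$
Part (i) follows from $|\xi_i|\le2\epsilon\,\mathrm{TV}(\nu,\nu')$. In part (ii), the quantity associated with $\nu_j$ is $\xi_{ij}=\mathbb E_\nu[f_i\phi_j]$. Bessel's inequality gives $\sum_j\xi_{ij}^2\le4\epsilon^2\chi^2$ for every $i$ and $z$. ∎

We will repeatedly raise the mean of $s$ independent fair bits by $\Delta$, where $4s\Delta^2\le1$. The associated $\phi$ satisfies
$$\mathbb E\phi^2=(1+4\Delta^2)^s-1\le8s\Delta^2.\tag{5}$$
Under a product law, perturbations of disjoint sets of bits are orthogonal.

Suppose now that the protocol has error at most $\alpha$ with probability at least $0.9$ throughout $\mathcal E(k,m,\rho)$.

**Part (a).** Let $\nu$ make all bits fair. Let $\nu_t$ raise the mean by $\Delta=\sigma_T/20$ in epoch $t$ alone. These environments have one group and at most three pieces. Lemma 2(ii) and (5) give
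$$\sum_t\mathrm{KL}(P_\nu\|P_{\nu_t})\le32N\ell\Delta^2\le0.08\,T.$$
By Pinsker's inequality, some $t$ has $\mathrm{TV}(P_\nu,P_{\nu_t})\le0.2$. If $\alpha<\Delta/2$, thresholding $\hat p_t$ would show that this distance is at least $0.8$. Hence $\alpha\ge\Delta/2$.

**Part (b).** Draw $\theta$ uniformly from $\{0,1\}^k$. Independently, make each user *special* with probability $q\le\eta/10$. In epoch $t$, all bits of a special user equal $\theta_{t\wedge k}$. All bits of the other users are zero.

Let $P_\theta$ be the transcript law given $\theta$. Lemma 2(i) gives $\mathrm{KL}(P_\theta\|P_0)\le4Nq^2\le0.04k$. By Fano's inequality, $\theta$ can be recovered with probability at most
$$\frac{0.04k+\ln2}{k\ln2}<0.4 .$$

If $\eta\ge10$, take $q=1$. There is then one group, and $\alpha<1/2$ would allow recovery with probability $0.9$. So $\alpha\ge1/2$.

If $\eta<10$, take $q=\eta/40<1/4$. The hypothesis gives $\rho\le q/2$, and in particular $m\ge2$. Since $nq\ge\sqrt{3n}/40$ and $n\ge n_0$, the special fraction lies in $[q/2,2q]$ with probability at least $0.99$. On this event the environment belongs to the class, and $p_t$ is either $0$ or at least $q/2$, according to $\theta_{t\wedge k}$. An error $\alpha<q/4$ would allow recovery with probability at least $0.89$. So $\alpha\ge\eta/160$.

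**Part (c).** Here $m\ge2$. By (b), we may assume $k<6400N\rho^2$, which implies $\rho\ge1/(80\sqrt n)$.

Let $d+1$ be the largest power of two not exceeding $\min\{k+1,m,1/(2\rho)\}$. Then $d\ge1$. Since $m\le1/\rho$, we also have $d\ge(k\wedge(m-1))/8$. Let $h_1,\dots,h_d$ be the nonconstant Walsh functions on a set of $d+1$ *types*. In epoch $t$, all bits of a user of type $\omega$ equal $(1+h_{t\wedge d}(\omega))/2$.

Under $\nu$, types are uniform. Under $\nu_t$, they have density $1+\Delta h_t$, where $\Delta=(1\wedge\sqrt{d/N})/10$. Under each of these laws, every type has probability at least $1.8\rho$. By a Chernoff bound, all types have at least $\rho n$ members, except with probability $\rho^{-1}e^{-\rho n/12}\le0.01$. On that event the environment belongs to the class.

Lemma 2(ii) gives an index $t\le d$ with $\mathrm{KL}(P_\nu\|P_{\nu_t})\le0.04$. With probability at least $0.99$, the realized $p_t$ is within $2/\sqrt n$ of $1/2$ under $\nu$, and within $2/\sqrt n$ of $(1+\Delta)/2$ under $\nu_t$. If $\Delta\ge16/\sqrt n$ and $\alpha<\Delta/8$, thresholding $\hat p_t$ gives a test whose two error probabilities are at most $0.12$. This contradicts Pinsker's inequality.

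If $\Delta<16/\sqrt n$, it suffices to show that $\alpha=\Omega(1/\sqrt n)$. We follow Chan et al. (2012), using two uniformly distributed types. Given the transcript, the types remain independent, by the factorization. By privacy, their posterior probabilities lie in $[1/(1+e),e/(1+e)]$. The Berry–Esseen theorem then bounds the posterior probability that $|\hat p_1-p_1|\le\alpha$ by $C(\alpha\sqrt n+1/\sqrt n)$. The average of this probability is at least $0.89$, which proves the claim for $n\ge n_0$. ∎

## Appendix D: Proofs of Theorems 4 and 5

Put $J=\lfloor\log_2T\rfloor+1$. We choose one polylogarithmic $\Gamma$ large enough for all the uses of Corollary 1 below to succeed simultaneously. For bounds in expectation, the failure probability is made polynomially small. We also use the fact that averaging a sequence with $k$ pieces over successive disjoint windows leaves at most $2k$ pieces.

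### Upper bound in Theorem 4

For each $w\in\{1,2,4,\dots,2^{J-1}\}$, run Split-Track with privacy parameter $\epsilon/J$, treating each block of $w$ epochs as one epoch. The combined protocol is $\epsilon$-locally private. By Corollary 1, the average of $p$ over each completed block is estimated to within
$$e_w=\Gamma J\,(w\ell)^{-1/2}\big(1\wedge\sqrt{T/(wN)}\big).$$

At epoch $t$, for each $w\le t$, form the interval of radius $e_w$ around the latest estimate. Following Lepski (1990), intersect these intervals in order of increasing $w$, and output a point of the last nonempty intersection.

The latest completed block of length $w$ lies within the last $2w-1$ epochs. Its interval therefore contains $p_t$ whenever $2w-1\le\tau_t$. The largest such $w$ exceeds $\tau_t/4$, and the error is at most $2e_w$ for this $w$. This proves the pointwise bound. The time-averaged bound follows from $\sum_t1/\tau_t\le k(1+\ln T)$. ∎

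### Upper bound in Theorem 5

Let $n'=\lfloor n/(KJ)\rfloor$. By hypothesis, $n'\epsilon^2\ge16\Gamma L$. We may assume $T\ge16\Gamma L$, since otherwise the trivial bound $nT$ suffices. Define
$$R=\max\Big\{1,\sqrt{T/(n'\epsilon^2)}\Big\}.$$
Let $D$ be the smallest power of two that is at least $8\Gamma LR^2$, so that $D\le16\Gamma LR^2\le T$. The *scales* are the powers of two $w\in[R,T]$. For each scale, set
$$D_w=\max\{w,D\},\qquad n_w=\Big\lfloor\frac{n'D_w}{2T}\Big\rfloor,\qquad \ell_w=w\wedge\Big\lceil\frac{w^2}{R^2}\Big\rceil,\qquad e_w=\frac{2\Gamma R}{w}.$$

**The protocol.** Reserve a separate pool of $n'$ users for each pair of an arm and a scale. At scale $w$, divide time into periods of length $D_w$, and divide each period into windows of length $w$. Each period receives a fresh team of $n_w$ users from the pool. The pool suffices because there are at most $2T/D_w$ periods.

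The server maintains nested sets of arms $A_t^w$. At the smallest scale, this set contains all arms. During the first $\ell_w$ rounds of a window, the team for $(a,w)$ *explores* arm $a$ whenever $a\in A_t^w$. If it explored in all these rounds, then at the end of the window it submits the rewards as one epoch of its own copy of Split-Track. Otherwise that epoch is skipped.

To form $A_t^{2w}$, consider the arms of $A_t^w$ that have an estimate from the last scale-$w$ window completed before round $t$. Keep those whose estimate is within $2e_w$ of the largest among them. Every user who is not exploring receives an arm from the last nonempty set in the chain. Each user takes part in at most one copy of Split-Track, so the protocol is private.

**Accuracy.** We have $n_w\epsilon^2\ge D_w/(4R^2)\ge2\Gamma L$. A team faces at most $D_w/w$ epochs and at most $2L$ pieces. By Corollary 1, every estimate has error at most
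$$\Gamma\ell_w^{-1/2}\big(1\wedge2R/\sqrt w\big)\le e_w.$$

**Recovery after a change.** Let $\tau_t$ be the age of the current piece. We claim that if $\tau_t\ge4w$, then $A_t^{2w}$ contains all optimal arms and only arms with gap at most $4e_w$.

We use induction on the scale. The last completed window lies in the current piece, and all its rounds have age at least $2w$. By the induction hypothesis, or trivially at the smallest scale, every optimal arm belongs to $A_s^w$ throughout that window and at $s=t$. Every optimal arm therefore has an estimate. All estimates from the window are within $e_w$ of the current means, which proves the claim.

**Regret.** Apply the claim at the largest scale with $4w\le\tau_t$. If there is no such scale, then $\tau_t<8R$. In both cases, each non-exploring play has gap at most $64\Gamma R/\tau_t$.

An exploring play at scale $w$ has gap at most $64\Gamma R/\tau_t+8e_w$. At the smallest scale this holds because $e_w\ge1$. At other scales it follows from the claim at scale $w/2$ if $2w\le\tau_t$, and from nestedness otherwise.

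The terms $64\Gamma R/\tau_t$ sum to at most $64\Gamma RnL(1+\ln T)$. At scale $w$, the number of exploring plays is at most
$$Kn_w\ell_w\cdot\frac{2T}{w}\le\frac{nD_w\ell_w}{Jw}.$$
Also $D_w\ell_w/w^2\le\max\{1,2D/R^2\}\le32\Gamma L$. The terms $8e_w$ therefore sum to at most $512\Gamma^2nLR$ over all scales. The regret is $\tilde O(nLR)$, which is the stated bound. ∎

### Lower bounds in Theorems 4 and 5

Divide time into $L$ blocks with lengths between $T/(2L)$ and $2T/L$. Suppose that a record contains, for each block $j$ and arm $a$, a set of at most $s$ independent bits. For $\theta\in\{0,\dots,K\}^L$, give these bits mean $\frac12+\Delta\mathbf 1\{\theta_j=a\}$.

Draw the coordinates of $\theta$ independently. Each is 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,K\}$. Let $P_{j,a}$ be the transcript law when $\theta_j$ is set to $a$, given the other coordinates. We have $N\ge LK$, and we take
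$$\Delta^2=\frac{LK}{512Ns}.$$

For every $\theta$, Lemma 2(ii) and (5) give
$$\sum_{j:\theta_j=0}\ \sum_{a=1}^K\mathrm{KL}(P_{j,0}\|P_{j,a})\le32Ns\Delta^2=\frac{LK}{16}.$$
The divergence indexed by $(j,a)$ does not depend on $\theta_j$. Averaging over $\theta$ therefore shows that its mean over $\theta,j,a$ is at most $1/8$. By the inequalities of Pinsker and Jensen,
$$\frac1{LK}\sum_{j,a}\mathbb E_\theta\,\mathrm{TV}(P_{j,0},P_{j,a})\le\frac14.\tag{6}$$

**Theorem 4.** Take $K=1$, $L=k$ and $s=2T\ell/k$, so that $\Delta=k/(32\sqrt{NT\ell})$. Guess $\theta_j$ by comparing the average of $\hat p_t$ over block $j$ with $(1+\Delta)/2$. By (6), the expected number of wrong guesses is at least $3k/8$. Each wrong guess contributes at least $\Delta T/(4k)$ to the total error. The expected time-averaged error is therefore at least $3\Delta/32$.

**Theorem 5.** Take $s=2T/L$, so that $\Delta=\frac L{32}\sqrt{K/(NT)}$. The fraction of plays given to arm $a$ in block $j$ is a function of the transcript. Under $P_{j,0}$, its average over $a$ is $1/K\le1/2$. By (6), its expectation under $P_{j,a}$, averaged over $\theta,j,a$, is at most $3/4$. The Bayes regret is therefore at least
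$$L\cdot\frac12\cdot\frac{nT}{2L}\cdot\frac\Delta4=\frac{L\sqrt{KnT}}{512\,\epsilon}.$$

Finally, use the same prior with $\Delta=1/2$. The assignments in the first round of block $j$ are independent of $\theta_j$, so that round costs at least $n/8$ in expectation. This gives the remaining lower bound $nL/8$. ∎
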